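# Capacity and the Social Planner's Problem: Exact Sampling Costs for Large Finite Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A social planner buys samples from several sources, and then selects a model from a finite class $\mathcal H$, or a lottery over models, to optimize welfare or malfare to within $\varepsilon$. We determine the leading term, constant included, of the worst-case budget this requires. As $|\mathcal H|\to\infty$ with all else fixed, the budget is $(\kappa+o(1))\ln|\mathcal H|$, where $\kappa$ is the value of an explicit max-min problem of experimental design. This holds for all but countably many $\varepsilon$, whenever the failure probability is below the reciprocal of the number of sources. It holds for every continuous objective, convex or not, and every finite menu of priced sources with finite outcome sets and known group composition. In particular, it covers joint, mixture, and conditional sampling of bounded losses, with disjoint or overlapping groups. As one consequence, under unit-price conditional sampling with lotteries, every power-mean malfare has exactly the same leading constant as ordinary learning on a single group. For regret objectives, we obtain an upper bound only.

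## Keywords

Algorithmic Fairness ♢ Social Planner's Problem ♢ Multi-Distribution Learning ♢ Progressive Sampling ♢ Experimental Design ♢ Overlapping Groups

## 1 Introduction

Learned models often serve some groups far better than others [Buolamwini and Gebru, 2018], and collecting more data is among the principal remedies [Chen et al., 2018]. Data are costly, so a planner must decide how much to buy, and from whom. Cousins [2022] poses this problem for arbitrary continuous monotone welfare and malfare objectives, under three models of data collection: *joint*, *mixture*, and *conditional* sampling. That work gives correct progressive sampling algorithms. It proves no lower bounds, chooses where to sample heuristically, and leaves open which sampling model is preferable.

Optimal rates are known chiefly for the egalitarian (worst-group) objective under unit-price conditional sampling [Blum et al., 2017]. With $g$ groups and lotteries, $O((\ln|\mathcal H|+g\ln\frac g\delta)/\varepsilon^2)$ samples suffice [Haghtalab et al., 2022]. Zhang et al. [2024] and Peng [2024] extend this to VC classes, and the former show that deterministic outputs can cost a factor $g$ more. Later work treats rounds of adaptivity [Haghtalab et al., 2025] and label noise [Hanashiro et al., 2026]. Wegel et al. [2025] study families of scalarized objectives, and Harding et al. [2026] study fixed sampling plans over priced sources. To our knowledge, no published result identifies the cost for a general objective, even to within a constant factor.

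We identify this cost exactly, to leading order in $\ln|\mathcal H|$. Suppose the planner already knows a set of available models, and wishes only to verify that nothing better hides among them. The cheapest way to do so is the solution of a linear program. We show that the worst-case value of this program is the cost of learning from scratch, per nat of $\ln|\mathcal H|$. Our lower-order terms are larger than those known for the egalitarian objective, and we do not treat infinite classes.

The program resembles those of Chernoff [1959] and Garivier and Kaufmann [2016], which govern the limit $\delta\to0$ on a fixed instance. In our limit, the divergence points in the opposite direction, and the planner cannot first estimate the instance with a negligible share of the budget. Naghshvar and Javidi [2013] study information acquisition rates for testing among many hypotheses with known observation laws. The comparison of learning with verification recalls the work of Hegedűs [1995] on query learning.

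**Contributions** Our results are as follows.

1) We define the *design cost* $\kappa$, and show that every learner with sufficiently small failure probability needs a budget of $(\kappa-o(1))\ln|\mathcal H|$ (theorem 3.3).

2) We give a progressive sampling algorithm that attains this leading term, at an arbitrarily small loss in accuracy (theorem 3.6). It requires neither convexity nor monotonicity, and can serve a whole family of objectives at once.

3) We evaluate $\kappa$ for standard objectives. For egalitarian malfare, this determines which combination of the three sampling models to buy at any prices (theorems 4.1 and 4.2).

4) For overlapping groups of known composition, we find the *effective number of groups* that replaces $g$ as $\varepsilon\to0$, and use it to upper-bound the cost of regret objectives (theorem 4.3).

All proofs appear in appendix A.

## 2 Sampling Framework and Objectives

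Section 2.1 describes a general model of data collection, and section 2.2 recovers the three standard sampling models from it.

### 2.1 Sources, Profiles, and Objectives

There are $A$ *sources*. Source $a$ has a price $C_a\ge1$ and a finite outcome set $\mathcal Y_a$, and we write $k\doteq\sum_a|\mathcal Y_a|$. One draw from source $a$ reveals an outcome in $\mathcal Y_a$ for every $h\in\mathcal H$, such as the loss of $h$ on the sampled individual. Draws are independent, but the outcomes of different hypotheses within a draw may be arbitrarily dependent. An outcome may include a *context*, such as group membership, which is common to all hypotheses and has a known law $Q_a$.

The *profile* of $h$ is $\theta(h)\doteq(\theta_1(h),\dots,\theta_A(h))\in\mathbb R^k$, where $\theta_a(h)$ is the law of its outcome under source $a$. Profiles lie in a known compact convex set $\Theta$, whose members all have context marginals $Q_a$. We assume that some $u\in\Theta$ has only positive entries. An *instance* is any choice of joint outcome laws whose profiles lie in $\Theta$. Throughout, $\|\cdot\|$ is the Euclidean norm and $d\doteq\ln|\mathcal H|$.

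A *policy* is a single hypothesis in the *deterministic* setting. In the *lottery* setting, it is a distribution $\pi$ over $\mathcal H$, with profile $\theta(\pi)\doteq\sum_h\pi(h)\theta(h)$. For $V\subseteq\Theta$, we write $[V]$ for $V$ in the first setting, and for its convex hull in the second.

An *objective* is a continuous function $F:\Theta\to\mathbb R$ to be minimized, e.g., a malfare or a negated welfare. We allow a family $\mathcal F$ of objectives, provided that every $\gamma>0$ has a *modulus* $\tau\in(0,1]$, meaning that
$$\|\theta-\theta'\|\le\tau\implies|F(\theta)-F(\theta')|\le\gamma\quad\text{for all }F\in\mathcal F .$$
A single objective always qualifies.

A learner draws adaptively, never exceeds its budget, and returns a policy $\pi_F$ for each $F\in\mathcal F$. It *succeeds* if $F(\theta(\pi_F))\le\min_\pi F(\theta(\pi))+\varepsilon$ for all $F\in\mathcal F$. Let $B(|\mathcal H|,\varepsilon,\delta)$ be the infimum of the budgets with which some learner succeeds with probability at least $1-\delta$ on every instance.

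### 2.2 Recovering the Three Sampling Models

Suppose that losses are binary, and that the objective depends on the per-group risks $\mathcal S\in[0,1]^g$.

1) *Joint sampling* is one source with outcomes in $\{0,1\}^g$. Its law is arbitrary, subject to having mean $\mathcal S$.

2) *Mixture sampling* is one source of unit price. Its context is a group $i$, drawn with known frequency $w_i>0$, and the loss is then $\mathrm{Bernoulli}(\mathcal S_i)$.

3) *Conditional sampling* has one source per group, with law $\mathrm{Bernoulli}(\mathcal S_i)$ and price $C_i$.

Any of these may be offered together, and section 4.2 treats overlapping groups.

Our results extend to losses in $[0,1]$, because replacing each loss by a coin flip with that mean preserves all risks. Conversely, every binary instance is a supervised learning problem: let the features list the losses, and let the hypotheses be the coordinate projections.

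## 3 The Exact Cost of Learning

Section 3.1 defines the design cost and states the main theorem. Section 3.2 presents the algorithm that attains it.

### 3.1 Upsets and Designs

**Definition 3.1** (Design Cost)**.** Let $K\subseteq\Theta$ be nonempty and compact, and in the lottery setting also convex. An *$\varepsilon$-upset* of $K$ is a pair $(\theta,\theta')\in K\times\Theta$ such that
$$F(\theta')<\min_KF-\varepsilon\quad\text{for some }F\in\mathcal F .$$
A *design* $n\in[0,\infty)^A$ has cost $C\cdot n$. With the convention $0\cdot\infty=0$, it *detects* the pair if
$$\sum_a n_a\,\mathrm{KL}(\theta'_a\,\|\,\theta_a)\ge1 .$$
Call $K$ a *frontier* if its members have only positive entries, and define
$$\kappa(\varepsilon)\doteq\sup_{\text{frontiers }K}\ \min\{C\cdot n:\ n\text{ detects every }\varepsilon\text{-upset of }K\}. \tag{1}$$

An upset describes a better model $\theta'$ hidden among many models of profile $\theta$. If $\tau$ is a modulus for some $\gamma\le\varepsilon$, every upset has $\|\theta-\theta'\|>\tau$. Pinsker's inequality then shows that $n_a=2/\tau^2$ detects it, so $\kappa(\varepsilon)\le2\|C\|_1/\tau^2$. The restriction to positive entries is harmless, by the following lemma.

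**Lemma 3.2** (Smoothing)**.** Let $\tau$ be a modulus for $\gamma$, and put $t\doteq\tau/\sqrt{2A}$ and $\sigma\theta\doteq(1-t)\theta+tu$. Then $\sigma$ does not increase KL divergences. For any $K$ as in definition 3.1, $\sigma K$ is a frontier, and $\sigma$ maps $(\varepsilon+2\gamma)$-upsets of $K$ to $\varepsilon$-upsets of $\sigma K$. Hence, for every $\varepsilon'>\varepsilon$, some design of cost at most $\kappa(\varepsilon)$ detects all $\varepsilon'$-upsets of $K$.

**Theorem 3.3** (Exact Sampling Cost)**.** Fix the sources, $\Theta$, $\mathcal F$, and either policy setting. For all $\varepsilon>0$ and $0<\delta<1/A$,
$$\kappa(\varepsilon)\ \le\ \liminf_{|\mathcal H|\to\infty}\frac{B(|\mathcal H|,\varepsilon,\delta)}{\ln|\mathcal H|}\ \le\ \limsup_{|\mathcal H|\to\infty}\frac{B(|\mathcal H|,\varepsilon,\delta)}{\ln|\mathcal H|}\ \le\ \lim_{\varepsilon'\uparrow\varepsilon}\kappa(\varepsilon').$$
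For arbitrary $\delta\in(0,1)$, the same holds with $(1-\delta)\kappa(\varepsilon)$ on the left.

Since $\kappa$ is nonincreasing, the two ends of the display agree for all but countably many $\varepsilon$. In (1), the design may depend on the frontier. The learner does not know the frontier, so the theorem says that discovering it adds nothing to the leading term.

### 3.2 An Optimal Progressive Sampling Algorithm

The algorithm keeps estimates $V$ of the profiles of a few *audited* hypotheses. Around them, it builds a set $K(V)$ of profiles that offer no real improvement.

**Definition 3.4** (Enclosure Rule)**.** Fix $\gamma$ and a modulus $\tau$. An *enclosure rule with mistake bound $R$* maps each finite nonempty $V\subseteq\Theta$ to a set $K(V)$ as in definition 3.1, subject to two conditions.

1) For all $F\in\mathcal F$, we have $\min_{K(V)}F\ge\min_{[V]}F-2\gamma$.

2) Starting from a singleton $V$, one can at most $R$ times in succession add to $V$ a profile lying within $\tau/2$ of some point of $\Theta\setminus K(V)$.

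**Lemma 3.5** (Mistake Bounds)**.** Enclosure rules exist with the following mistake bounds, where $\Delta\doteq\max_\Theta F-\min_\Theta F$.

1) For any family, in either setting, $R\le(1+4\sqrt A/\tau)^k$.

2) For any single objective, in the deterministic setting, $R\le\Delta/\gamma$.

3) For a single quasiconvex objective, in the lottery setting, $R\le(1+\Delta/\gamma)(1+32A/\tau^2)$.

Each round buys a batch according to an optimal design for $\sigma K(V)$. Every hypothesis is scored by how surprising its data would be if its profile lay in $K(V)$. The score is a smoothed form of the likelihood-ratio statistic of Hoeffding [1965], and scores accumulate in exponential weights [Freund and Schapire, 1997].

If the total weight grows little, the round counts as progress. A better policy would gain weight quickly, and it can do so for only about $d$ nats before it exceeds the total. If instead the total grows sharply, the new weights expose a hypothesis outside $K(V)$, which we audit. This can happen only $R$ times, however large $\mathcal H$ is.

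Fix $\gamma\le\varepsilon$ and $\eta\in(0,\frac12]$, write $\kappa=\kappa(\varepsilon)$, and let $u_{\min}$ be the least entry of $u$. Define
$$L\doteq\ln\frac{(d+R+2)\big((1+2\sqrt A/\tau)^k+3\big)}{\delta},\qquad m\doteq\Big\lceil\frac{16AL}{\tau^2}\Big\rceil,\qquad\Lambda\doteq\ln\frac1{t\,u_{\min}} .$$
Let $b$ be the least integer $b\ge\|C\|_1/\eta$ for which $\Gamma\doteq(b\kappa+2)^ke^{2L}$ satisfies
$$\Lambda\sqrt{3(b\kappa+A)(k+L)}+\ln\Gamma\le\eta b, \tag{2}$$
and put $T\doteq\lfloor d/((1-\eta)b)\rfloor+1$. To *audit* $h$, draw $m$ fresh samples from every source, and project the empirical profile of $h$ onto $\Theta$.

**Algorithm 1** Progressive Sampling with Audits

1. Set $\omega_h\gets1$ for all $h$. Audit any hypothesis, and let $V$ contain its estimate.
2. Repeat the following until $T$ rounds have been accepted.
   - Let $K\gets K(V)$. Choose a design $n$ of cost at most $\kappa$ that detects all $\varepsilon$-upsets of $\sigma K$.
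   - Draw $N_a\gets\lfloor bn_a\rfloor+1$ fresh samples from each source $a$. Let $\hat\theta(h)$ be the empirical profiles on this batch.
   - With $\psi(p)\doteq\min_{\theta\in K}\sum_aN_a\,\mathrm{KL}\big((\sigma p)_a\,\|\,(\sigma\theta)_a\big)$, set $\omega'_h\gets\omega_h\,e^{\psi(\hat\theta(h))}$.
   - If $\sum_h\omega'_h\le\Gamma\sum_h\omega_h$, *accept* the round and set $\omega\gets\omega'$.
   - Otherwise *reject* it. If this is rejection number $R+1$, abort. If not, draw $h$ with probability proportional to $\omega'_h$, audit it, and add its estimate to $V$.
3. For each $F$, return a policy over the audited hypotheses whose estimated profile minimizes $F$ on $[V]$.

**Theorem 3.6** (Progressive Sampling Guarantees)**.** With probability at least $1-\delta$, algorithm 1 returns an $(\varepsilon+6\gamma)$-optimal policy for every $F\in\mathcal F$. It never spends more than
$$\frac{\kappa+\eta}{1-\eta}\,\ln|\mathcal H|\ +\ (R+1)\big(b(\kappa+\eta)+m\|C\|_1\big). \tag{3}$$

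The second term of (3) is at most $R+1$ times a polynomial in $k$, $\|C\|_1$, $1/\tau$, $1/\eta$, $\Lambda$, and $L$. It thus depends on $\mathcal H$ only through $\ln\ln|\mathcal H|$. In general, our bound on $R$ is exponential in $k$, but it is polynomial in cases 2 and 3 of lemma 3.5. We make no claim of computational efficiency.

The same analysis measures the value of adaptivity, which amounts to exchanging the supremum and the minimum in (1).

**Corollary 3.7** (Static Sampling)**.** Let $\kappa_{\rm static}(\varepsilon)$ be the least cost of a single design that detects all $\varepsilon$-upsets of all frontiers. For learners whose sample counts are fixed deterministically in advance, the display of theorem 3.3 holds with $\kappa_{\rm static}$ in place of $\kappa$, for every $\delta\in(0,1)$.

## 4 Which Data Should the Planner Buy?

We now evaluate the design cost, first for disjoint groups (section 4.1), and then for overlapping groups (section 4.2).

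### 4.1 Comparing the Sampling Models

Call $\mathrm M:[0,1]^g\to\mathbb R$ a *mean* if it is nondecreasing, is 1-Lipschitz in the supremum norm, and satisfies $\mathrm M(s,\dots,s)=s$. The power-mean malfares [Cousins, 2021] are convex means. The $r$-th largest risk is a mean, but is not convex for $r>1$. With $\mathrm{kl}$ denoting the Bernoulli divergence, define, for $\varepsilon\in(0,1)$,
$$\varphi(\varepsilon)\doteq\min_{\varepsilon\le s\le1}\mathrm{kl}(s-\varepsilon\,\|\,s).$$
This function is convex, continuous, and increasing. It is at least $2\varepsilon^2$, and is asymptotic to $2\varepsilon^2$ as $\varepsilon\to0$.

**Theorem 4.1** (Fairness at the Price of One Group)**.** Suppose unit prices, and any number of groups.

1) Under joint sampling, every mean has $\kappa=1/\varphi(\varepsilon)$, in either setting.

2) Under conditional sampling with lotteries, every convex mean has $\kappa=1/\varphi(\varepsilon)$.

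3) Under conditional sampling with lotteries, egalitarian malfare has $\kappa_{\rm static}=g/\varphi(\varepsilon)$.

The case $g=1$ is ordinary agnostic learning, so in items 1 and 2, fairness leaves even the constant unchanged. By comparison, the guarantee of Cousins [2022] for conditional sampling, instantiated with Hoeffding's inequality, has leading constant $2g/\varepsilon^2$.

**Theorem 4.2** (Choosing among Sampling Models)**.** In items 1 and 2, all three models are on sale, and a joint sample costs $C_0$.

1) For egalitarian malfare with lotteries,
$$\kappa\,\varphi(\varepsilon)=\min\Big\{C_0,\ \max_i\min\{C_i,1/w_i\}\Big\}.$$

2) For the $r$-th largest risk, $1\le r\le g$, with deterministic policies,
$$\kappa\,\varphi(\varepsilon)=\min\Big\{C_0x+y+\sum_iC_iz_i:\ \ x,y,z_i\ge0,\ \ x+w_iy+z_i\ge1\text{ for all }i\Big\}.$$

3) Take equal weights, equal frequencies, unit prices, and the power-mean malfare of order $p\in[1,\infty]$. Under mixture sampling in either setting, and under conditional sampling with deterministic policies,
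$$\kappa\sim\frac{g^{\max\{0,\,1-2/p\}}}{2\varepsilon^2}\qquad\text{as }\varepsilon\to0 .$$

Thus, in the symmetric small-$\varepsilon$ regime of item 3, the freedom to choose groups improves on mixture sampling exactly when $p>2$ and lotteries are permitted.

### 4.2 Overlapping Groups and Regret

When groups overlap, an individual sampled from one group also informs the others to which they belong. Divide the population into finitely many *cells* $x$ by membership pattern. Let $D_i$ be the known cell distribution of group $i$. Source $a$ draws a cell from a known law $Q_a$, and every cell is reachable from some source. The loss is then $\mathrm{Bernoulli}(\xi(x))$, where the cell risks $\xi(x)\in[0,1]$ are arbitrary. Hence $\mathcal S_i=\sum_xD_i(x)\xi(x)$. Define the *effective number of groups*
$$g_{\rm eff}\doteq\min\Big\{C\cdot n:\ n\ge0,\ \sum_{x:\,D_i(x)>0}\frac{D_i(x)^2}{\sum_an_aQ_a(x)}\le1\ \text{ for all }i\Big\}.$$

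**Theorem 4.3** (Overlapping Groups)**.** Let $\mathcal F$ consist of all nondecreasing functions of $\mathcal S$ that are 1-Lipschitz in the supremum norm. The following hold in either setting.

1) We have $\kappa(\varepsilon)\le g_{\rm eff}/(2\varepsilon^2)$, and the ratio of the two sides tends to 1 as $\varepsilon\to0$.

2) If every group can be sampled at unit price, then $g_{\rm eff}\le\sum_x\max_iD_i(x)$. If moreover the groups are nested, and the smallest has population mass $q$, then $g_{\rm eff}\le1+\ln(1/q)$.

3) Let $\mathcal S_i^\star\doteq\min_h\mathcal S_i(h)$. For any mean $\mathrm M$ and fixed $\varepsilon,\delta$, the malfare of regret $\mathrm M(\mathcal S-\mathcal S^\star)$ can be minimized to within $\varepsilon$ with budget $(2g_{\rm eff}/\varepsilon^2+o(1))\ln|\mathcal H|$.

Nested groups arise from thresholds on age or income. For them, sampling each group separately costs a factor $g$, and mixture sampling costs a factor $1/q$, whereas sharing conditional samples costs at most $1+\ln(1/q)$. The proof of item 2 is in the style of Kiefer and Wolfowitz [1960], and related coverage bounds appear in reinforcement learning [Amortila et al., 2024].

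## 5 Conclusion

Over large finite classes, the worst-case cost of the social planner's problem equals, to leading order, the worst-case cost of verifying that no better model has been overlooked. The objective, the prices, and the overlap between groups all enter through the single quantity (1).

Our analysis falls short of an exact answer for regret. There, several hidden models can alter the objective together by shifting the baselines $\mathcal S^\star$, so single upsets no longer describe the problem. Exact constants for infinite classes, and sharp lower-order terms, also remain open.

## A Proof Appendix

Appendix A.1 analyzes the algorithm, appendix A.2 proves the lower bound and the main theorem, and appendix A.3 evaluates the design cost.

### A.1 Progressive Sampling Guarantees

We repeatedly use that $\Theta$ has diameter at most $\sqrt{2A}$ and lies in a ball of radius $\sqrt A$.

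**Proof of lemma 3.2.** Joint convexity of KL gives the first claim. The set $\sigma K$ lies in $\Theta$, is compact, has only positive entries, and is convex if $K$ is. Since $\sigma$ moves each profile by at most $\tau$, an $(\varepsilon+2\gamma)$-upset satisfies
$$F(\sigma\theta')\le F(\theta')+\gamma<\min_KF-\varepsilon-\gamma\le\min_{\sigma K}F-\varepsilon .$$
For the last claim, take $\gamma=(\varepsilon'-\varepsilon)/2$ and an optimal design for $\sigma K$. □

**Proof of lemma 3.5.** For item 1, let $K(V)$ consist of the profiles within $\tau$ of $[V]$. Condition 1 holds because $\tau$ is a modulus. Each added point is more than $\tau/2$ from all earlier ones, so a volume comparison bounds their number.

For item 2, take $K(V)=\{\theta\in\Theta:F(\theta)\ge\min_VF-2\gamma\}$. Each addition lowers $\min_VF$ by more than $\gamma$.

For item 3, we use the distance-reduction argument of Gilbert [1966]. Let $c$ be the largest multiple of $\gamma$ strictly below $\min_{[V]}F-\gamma$. The set $U=\{\theta\in\Theta:F(\theta)\le c\}$ is compact and convex. If it is empty, take $K(V)=\Theta$.

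Otherwise, let $x\in[V]$ and $y\in U$ be a closest pair. Their distance $\rho$ exceeds $\tau$, because $F(x)>F(y)+\gamma$. Put $e=(x-y)/\rho$ and
$$K(V)=\{\theta\in\Theta:\ e\cdot(\theta-y)\ge\rho/4\}.$$
This set contains $x$. It misses $U$, on which $e\cdot(\theta-y)\le0$. In both cases $F>c\ge\min_{[V]}F-2\gamma$ on $K(V)$, which is condition 1.

An added point $v$ has $e\cdot(v-y)<\rho/4+\tau/2$, so $e\cdot(v-x)<-\rho/4$. With $\alpha=\rho^2/(8A)\le\frac14$,
$$\|x+\alpha(v-x)-y\|^2\le\rho^2-\tfrac12\alpha\rho^2+2A\alpha^2=\rho^2-\frac{\rho^4}{32A}.$$
Thus an addition that leaves $c$ unchanged increases $1/\rho^2$ by at least $1/(32A)$. Since $1/\rho^2<1/\tau^2$, each value of $c$ admits at most $1+32A/\tau^2$ additions. Finally, $c$ never increases, and takes at most $1+\Delta/\gamma$ values with $U$ nonempty. □

The next proof uses two standard facts.

- *Method of types* [Cover and Thomas, 2006, section 11.1]. The empirical law of $N$ independent draws from a law $\nu$ on $\mathcal Y$ takes at most $(N+1)^{|\mathcal Y|}$ values. It equals any given $p$ with probability at most $e^{-N\,\mathrm{KL}(p\|\nu)}$.
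- *McDiarmid's inequality.* A function of independent variables with bounded differences $c_j$ exceeds its mean by more than $\sqrt{L\sum_jc_j^2/2}$ with probability at most $e^{-L}$.

**Proof of theorem 3.6.** There are at most $T+R$ rounds, each costing at most $b\kappa+\|C\|_1\le b(\kappa+\eta)$. There are at most $R+1$ audits. This gives (3). Also $(1-\eta)b\ge1$, so $T\le d+1$.

Fix a set $\mathcal N$ of at most $(1+2\sqrt A/\tau)^k$ policies whose profiles form a $\tau$-net of the profiles of all policies. This set depends on the instance, but not on the data.

*Good events.* Conditionally on the past, each of the following fails with probability at most $e^{-L}$.

(a) *An audit has error at most $\tau/2$.* Before projection, the error has mean at most $\sqrt{A/m}$, and has differences $\sqrt2/m$ in each of $Am$ draws. With the stated probability, it is therefore at most $(1+\sqrt L)\sqrt{A/m}\le\tau/2$. Projection onto $\Theta$ does not increase it.

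(b) *In a round, $\sum_{h:\,\theta(h)\in K}\omega'_h\le e^{-L}\,\Gamma\sum_h\omega_h$.* If $\theta(h)\in K$, then $\psi(\hat\theta(h))\le\sum_aN_a\mathrm{KL}(\hat\theta_a(h)\|\theta_a(h))$. Since $N_a\le b\kappa+1$, the method of types gives $\mathbb E\,e^{\psi(\hat\theta(h))}\le(b\kappa+2)^k$. Markov's inequality now applies, and needs no independence between hypotheses.

(c) *In a rejected round where (b) holds, the drawn hypothesis has its profile outside $K$.* Indeed, hypotheses with profiles in $K$ carry at most an $e^{-L}$ fraction of the new weight.

(d) *In a round, for a given $\pi\in\mathcal N$, the profile $\hat\theta(\pi)\doteq\sum_h\pi(h)\hat\theta(h)$ satisfies*
$$\sum_aN_a\|\hat\theta_a(\pi)-\theta_a(\pi)\|_1\le\sqrt{3(b\kappa+A)(k+L)} .$$
Put $N=\sum_aN_a\le b\kappa+A$. Each $\hat\theta_a(\pi)$ averages $N_a$ independent probability vectors with mean $\theta_a(\pi)$. The left side thus has mean at most $\sum_a\sqrt{N_a|\mathcal Y_a|}\le\sqrt{Nk}$, and differences at most 2. Apply McDiarmid's inequality, together with $\sqrt k+\sqrt{2L}\le\sqrt{3(k+L)}$.

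By the choice of $L$, all these events hold throughout the run with probability at least $1-\delta$. We assume that they do.

*The algorithm does not abort.* By (a) and (c), every addition to $V$ is of the kind counted in definition 3.4. At rejection number $R+1$, (b) would show that $\Theta\setminus K(V)$ is nonempty. A further addition would then be possible, contrary to the mistake bound.

*Accuracy.* Let $V$ be the final set, fix $F\in\mathcal F$, and let $F^\star$ be its optimal value. Suppose, for contradiction, that $\min_{[V]}F>F^\star+\varepsilon+5\gamma$. Choose $\pi\in\mathcal N$ with $F(\theta(\pi))\le F^\star+\gamma$. Because $V$ only grows, the set $K$ of every round satisfies
$$\min_KF>F(\theta(\pi))+\varepsilon+2\gamma .$$
By lemma 3.2, the design of that round detects $(\sigma\theta,\sigma\theta(\pi))$ for every $\theta\in K$. Since $N_a\ge bn_a$, we get $\psi(\theta(\pi))\ge b$.

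All smoothed probabilities lie in $[e^{-\Lambda},1]$. Differentiating KL in its first argument therefore gives
$$|\psi(p)-\psi(p')|\le\Lambda\sum_aN_a\|p_a-p'_a\|_1 .$$
With (d) and (2), this yields $\psi(\hat\theta(\pi))\ge(1-\eta)b+\ln\Gamma$.

In the deterministic setting, $\pi$ is a point mass. In the lottery setting, $K$ is convex, so $\psi$ is convex, being a partial minimum of a jointly convex function. In both settings, $\sum_h\pi(h)\psi(\hat\theta(h))\ge\psi(\hat\theta(\pi))$. Summing over the accepted rounds, the final weights satisfy
$$\sum_h\pi(h)\ln\omega_h\ge T(1-\eta)b+T\ln\Gamma>d+T\ln\Gamma .$$
However, the acceptance rule ensures that $\sum_h\omega_h\le e^d\,\Gamma^T$, a contradiction.

Hence $\min_{[V]}F\le F^\star+\varepsilon+5\gamma$. By (a), the true profile of the returned policy is within $\tau/2$ of its estimate, which costs at most one more $\gamma$. □

### A.2 Lower Bounds and the Main Theorem

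We hide one better hypothesis among many. The argument adapts the truncated second-moment method of sparse detection [Ingster and Suslina, 2003] to adaptive sampling. In this subsection, $N_a$ is the learner's total number of draws from source $a$.

**Lemma A.1** (A Hidden Hypothesis)**.** Fix a frontier $K$, an $\varepsilon$-upset $(\theta,\theta')$ of $K$, and numbers $\zeta\in(0,\frac12)$ and $\beta>0$. Consider an instance in which all profiles lie in $K$, at least $\lfloor|\mathcal H|/A\rfloor$ of them equal $\theta$, and outcomes are independent given the context. Run a learner with budget at most $\beta d$, let $\mathbb P_0$ be the law of the run, and define
$$E\doteq\Big\{\sum_aN_a\,\mathrm{KL}(\theta'_a\|\theta_a)<(1-2\zeta)d\Big\}.$$
Then, on some instance, the learner fails with probability at least $\mathbb P_0(E)-o(1)$. The error term tends to zero as $d\to\infty$, uniformly over learners.

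**Proof.** Let $H$ be the set of hypotheses of profile $\theta$. For $h\in H$, let $\mathbb P_h$ be the law of the run when the profile of $h$ alone is changed to $\theta'$.

Let $F$ witness the upset. By continuity, there is an $\alpha\in(0,1]$ such that $F>F(\theta')+\varepsilon$ on all profiles within $\alpha\sqrt{2A}$ of $K$. Every policy has its profile in $K$ under $\mathbb P_0$. Success under $\mathbb P_h$ therefore requires that $h$ belong to $J\doteq\{h:\pi_F(h)\ge\alpha\}$, a set of at most $1/\alpha$ hypotheses.

Let $Z_h$ be the likelihood-ratio process of $\mathbb P_h$ with respect to $\mathbb P_0$. A draw from source $a$ multiplies it by $\theta'_a(y)/\theta_a(y)$, where $y$ is the outcome of $h$. These factors are bounded by a constant $c\ge1$. Freeze $Z_h$ when it first exceeds $e^{(1-\zeta)d}$, and let $\tilde Z_h$ be the final value of the resulting process. Then $\tilde Z_h\le z\doteq ce^{(1-\zeta)d}$.

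Under $\mathbb P_0$, given the past and the current context, the factors of distinct hypotheses are independent with mean one. Thus $\mathbb E_0\tilde Z_h=1$, and $\mathbb E_0\tilde Z_h\tilde Z_{h'}=1$ for $h\ne h'$. Since $\mathbb E_0\tilde Z_h^2\le z$,
$$\mathbb E_0\Big|\frac1{|H|}\sum_{h\in H}\tilde Z_h-1\Big|\le\sqrt{z/|H|}. \tag{4}$$

Let $I$ be the running value of $\sum_aN_a\mathrm{KL}(\theta'_a\|\theta_a)$. Let $W_h$ be the event that $Z_h$ freezes at a time when $I<(1-2\zeta)d$. Under $\mathbb P_h$, the process $\ln Z_h-I$ is a martingale with bounded increments and at most $\beta d$ steps. On $W_h$ it exceeds $\zeta d$, so Kolmogorov's inequality gives $\mathbb P_h(W_h)=O(1/d)$.

On $E$, either $Z_h$ never freezes or $W_h$ occurs. Moreover $\mathbb E_0[\tilde Z_h\mathbb 1_{W_h}]=\mathbb P_h(W_h)$, because $W_h$ is determined at the freezing time. Consequently,
$$\mathbb P_h(E,\ h\notin J)\ \ge\ \mathbb E_0\big[\tilde Z_h\mathbb 1_E\big]-z\,\mathbb P_0(h\in J)-O(1/d).$$
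Average over $h\in H$ and apply (4). The average failure probability is at least
$$\mathbb P_0(E)-\sqrt{z/|H|}-\frac z{\alpha|H|}-O(1/d),$$
and $z/|H|=O(e^{-\zeta d})$. □

**Proof of theorem 3.3.** For the upper bound, fix $\varepsilon'\in(0,\varepsilon)$. Apply theorem 3.6 at accuracy $\varepsilon'$, with $\gamma=\min\{\varepsilon',(\varepsilon-\varepsilon')/6\}$ and the first rule of lemma 3.5. The second term of (3) is $o(d)$. Now let $\eta\to0$, and then $\varepsilon'\uparrow\varepsilon$.

For the lower bound, we may assume $\kappa(\varepsilon)>0$. Fix $\beta\in(0,\kappa(\varepsilon))$ and $\zeta\in(0,\frac12)$. There is a frontier $K$ whose upsets are not all detected by any design of cost $\beta$. Such designs form a simplex of dimension $A-1$, and those detecting a given upset form a compact convex subset.

By Helly's theorem, there are upsets $(\theta^j,\theta'^j)$, for $j=1,\dots,A$, possibly repeated, that no design of cost $\beta$ detects simultaneously. No cheaper design does so either. Split $\mathcal H$ as evenly as possible into $A$ parts, give part $j$ the profile $\theta^j$, and make outcomes independent given the context. Let $E_j$ be the event of lemma A.1 for upset $j$.

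Suppose the budget is at most $(1-2\zeta)\beta d$. In every run, the counts $N_a/((1-2\zeta)d)$ form a design of cost at most $\beta$, so some $E_j$ occurs. Hence $\mathbb P_0(E_j)\ge1/A$ for some $j$. By lemma A.1, the learner fails on some instance with probability at least $1/A-o(1)$, which exceeds $\delta$ for large $d$. Let $\zeta\to0$ and $\beta\uparrow\kappa(\varepsilon)$.

For general $\delta$, fix $\delta'\in(\delta,1)$, and suppose the budget is at most $(1-\delta')(1-2\zeta)\beta d$. The design $\mathbb E_0N_a/((1-\delta')(1-2\zeta)d)$ misses some upset $j$. Markov's inequality gives $\mathbb P_0(E_j)\ge\delta'$. We conclude as before, and let $\delta'\downarrow\delta$. □

**Proof of corollary 3.7.** For the upper bound, run algorithm 1 with $\kappa_{\rm static}$ in place of $\kappa$, using the same design in every round. All the samples that it might need can then be bought in advance, within the bound (3).

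For the lower bound, suppose that along a subsequence the budget is at most $\beta d$, where $\beta<\kappa_{\rm static}(\varepsilon)$. Pass to a further subsequence on which each $N_a/d$ converges. The limiting design misses some upset $(\theta,\theta')$. Give every hypothesis the profile $\theta$, with outcomes independent given the context. For small $\zeta$ and large $d$, lemma A.1 applies with $\mathbb P_0(E)=1$. □

### A.3 Evaluating the Design Cost

We use two observations. First, for nondecreasing 1-Lipschitz objectives, every $\varepsilon$-upset lowers the risk of some group $i$ by more than $\varepsilon$. For that group,
$$\mathrm{kl}(\mathcal S'_i\|\mathcal S_i)\ge\varphi(\varepsilon). \tag{5}$$
Second, for lower bounds we fix $\varepsilon'\in(\varepsilon,1)$, and let $s\in[\varepsilon',1)$ attain $\varphi(\varepsilon')$. By lemma 3.2, for any $K$, some design of cost at most $\kappa(\varepsilon)$ detects every pair that improves on $\min_KF$ by at least $\varepsilon'$. Each lower bound in the next two proofs ends by letting $\varepsilon'\downarrow\varepsilon$.

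**Proof of theorem 4.1.** For item 1, (5) and the data-processing inequality show that the design $1/\varphi(\varepsilon)$ detects every upset. Conversely, let $K$ contain only the profile in which all $g$ losses equal one $\mathrm{Bernoulli}(s)$ coin. Lowering its mean by $\varepsilon'$ improves the objective by $\varepsilon'$, and has divergence $\varphi(\varepsilon')$.

For item 2, let $\mathcal S^\circ$ minimize $\mathrm M$ over the risk vectors of a frontier. These form a compact convex subset of $(0,1)^g$. Hence $\mathrm M$ has a subgradient $\lambda$ at $\mathcal S^\circ$ with $\lambda\cdot(\mathcal S-\mathcal S^\circ)\ge0$ on the frontier. Monotonicity gives $\lambda\ge0$, and the Lipschitz property gives $\|\lambda\|_1\le1$. Every upset satisfies
$$\lambda\cdot(\mathcal S-\mathcal S')\ge\lambda\cdot(\mathcal S^\circ-\mathcal S')\ge\mathrm M(\mathcal S^\circ)-\mathrm M(\mathcal S')>\varepsilon .$$
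If any upset exists, then $\lambda\ne0$, and rescaling $\lambda$ to a probability vector preserves $\lambda\cdot(\mathcal S-\mathcal S')>\varepsilon$. By joint convexity,
$$\sum_i\lambda_i\,\mathrm{kl}(\mathcal S'_i\|\mathcal S_i)\ge\mathrm{kl}(\lambda\cdot\mathcal S'\,\|\,\lambda\cdot\mathcal S)\ge\varphi(\varepsilon). \tag{6}$$
Thus the design $\lambda/\varphi(\varepsilon)$ suffices. For the converse, lower all risks from $s$ to $s-\varepsilon'$.

For item 3, the design $n_i=1/\varphi(\varepsilon)$ suffices by (5). Conversely, for each $i$, take a singleton frontier with $\mathcal S_i=s$ and all other risks in $(0,\varepsilon'-\varepsilon)$. Lowering $\mathcal S_i$ by $\varepsilon'$ is an upset, which forces $n_i\ge1/\varphi(\varepsilon')$. □

**Proof of theorem 4.2.** In the lower bounds, we take all joint laws to be product laws. Lowering one risk $\mathcal S_i$ from $s$ to $s-\varepsilon'$ then has divergence $\varphi(\varepsilon')$ under joint sampling and under source $i$. It has divergence $w_i\varphi(\varepsilon')$ under mixture sampling, and zero under the other sources.

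For item 1, joint sampling alone costs $C_0/\varphi(\varepsilon)$. Alternatively, take $\lambda$ as in (6). For each $i$, buy $\lambda_i/\varphi(\varepsilon)$ conditional draws or $\lambda_i/(w_i\varphi(\varepsilon))$ mixture draws, whichever is cheaper. By (6), this detects every upset. Conversely, the singleton with $\mathcal S_i=s$ and all other risks zero requires cost at least $\min\{C_0,C_i,1/w_i\}/\varphi(\varepsilon')$. Maximize over $i$.

For item 2, (5) shows that any feasible $(x,y,z)$, divided by $\varphi(\varepsilon)$, detects every upset. Conversely, let $K$ consist of the profiles with $r$ risks equal to $s$ and the rest zero. Lowering any one of those $r$ risks by $\varepsilon'$ improves the objective by $\varepsilon'$. A detecting design, multiplied by $\varphi(\varepsilon')$, is therefore feasible.

For item 3, let $\nu=g^{\max\{0,1-2/p\}}$. The triangle inequality and comparison of norms show that every upset has $\frac1g\sum_i(\mathcal S_i-\mathcal S'_i)^2>\varepsilon^2/\nu$. By Pinsker's inequality, $\nu/(2\varepsilon^2)$ mixture draws suffice, as do that many conditional draws spread evenly.

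For the converse with $p\le2$, lower all risks from $\frac12$ to $\frac12-\varepsilon'$. For $p>2$, consider the $g$ profiles with one risk equal to $\frac12$ and the rest zero, and lower that risk by $\varepsilon'g^{1/p}$. Under mixture sampling, let $K$ contain one of these profiles. Under deterministic conditional sampling, let it contain all of them. In both cases, the cost is at least $g/\mathrm{kl}(\frac12-\varepsilon'g^{1/p}\,\|\,\frac12)$. Finally, $\mathrm{kl}(\frac12-x\,\|\,\frac12)\sim2x^2$ as $x\to0$. □

**Proof of theorem 4.3.** For item 1, let $n$ attain $g_{\rm eff}$, and put $\mu=\sum_an_aQ_a$. An upset lowers the cell risks by some function $f$, with $\sum_xD_i(x)f(x)>\varepsilon$ for some $i$. By the Cauchy–Schwarz inequality, $\sum_x\mu(x)f(x)^2\ge\varepsilon^2$. By Pinsker's inequality, $n/(2\varepsilon^2)$ detects the upset.

Conversely, let $n_\varepsilon$ be an optimal design for the singleton frontier $\xi\equiv\frac12$. The vectors $2\varepsilon^2n_\varepsilon$ are bounded. Let $\bar n$ be any limit point as $\varepsilon\to0$, and put $\bar\mu=\sum_a\bar n_aQ_a$. If $\sum_xD_i(x)f(x)>1$, then $\xi'=\frac12-\varepsilon f$ gives an upset of the objective $\mathcal S_i$ for all small $\varepsilon$. Passing to the limit yields $\sum_x\bar\mu(x)f(x)^2\ge1$. By homogeneity,
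$$\Big(\sum_xD_i(x)f(x)\Big)^2\le\sum_x\bar\mu(x)f(x)^2\quad\text{for all }f .$$
Hence $\bar\mu>0$ on the support of $D_i$. Taking $f=D_i/\bar\mu$ on that support, and zero elsewhere, shows that $\bar n$ is feasible for $g_{\rm eff}$. Thus $C\cdot\bar n\ge g_{\rm eff}$.

For item 2, put $D^{\max}=\max_iD_i$ and $\chi=\sum_xD^{\max}(x)$, and restrict all sums to the support of $D^{\max}$. Let $\mu$ maximize $\sum_xD^{\max}(x)\ln\mu(x)$ over mixtures of the $D_i$. Optimality in the direction of $D_i$ gives
$$\sum_x\frac{D_i(x)^2}{\mu(x)}\le\sum_x\frac{D^{\max}(x)D_i(x)}{\mu(x)}\le\chi .$$
Multiplying the mixture weights by $\chi$ therefore gives a feasible design. For nested groups of masses $q=q_1\le\dots\le q_g$, we have $\chi=1+\sum_{i\ge2}(q_i-q_{i-1})/q_i\le1+\ln(1/q)$.

For item 3, fix a small $\gamma>0$, and solve all of $\mathcal F$ to accuracy $\varepsilon_0=\varepsilon/2-\gamma$, with failure probability $\delta/2$. By item 1 and theorem 3.3, this costs $(g_{\rm eff}/(2\varepsilon_0^2)+o(1))d$. For each $i$, estimate to within $\gamma$ the risk on group $i$ of the policy returned for the objective $\mathcal S_i$. With total failure probability $\delta/2$, this has a cost independent of $d$.

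The resulting estimates $\hat{\mathcal S}^\star_i\in[0,1]$ satisfy $-\gamma\le\hat{\mathcal S}^\star_i-\mathcal S^\star_i\le\varepsilon_0+\gamma$. The function $F(\mathcal S)=\mathrm M\big((\mathcal S-\hat{\mathcal S}^\star)_+\big)$ belongs to $\mathcal F$. On all achievable risk vectors,
$$\mathrm M(\mathcal S-\mathcal S^\star)-\varepsilon_0-\gamma\ \le\ F(\mathcal S)\ \le\ \mathrm M(\mathcal S-\mathcal S^\star)+\gamma .$$
The guarantee holds for all of $\mathcal F$ simultaneously, so $\pi_F$ minimizes the malfare of regret to within $2\varepsilon_0+2\gamma=\varepsilon$. Let $\gamma\to0$. □
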